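\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\K}{\mathcal{K}}

\title{A Short Proof of Emergent Equivariance in Deep Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Gerken and Kessel: under full data augmentation, the distribution of an infinitely wide network is equivariant, on and off the data and throughout training. The architecture enters only through the symmetry of a single untrained layer. This symmetry passes to the neural tangent kernel, which is the covariance of the network's derivative along a second, independent initialization, and from there to the trained network through one matrix exponential. The proof needs no kernel recursions, no inverse Gram matrix and no analysis of training in weight space.
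\end{abstract}

\section{Introduction}

A deep ensemble trains one architecture from many random initializations and averages the results \citep{lakshminarayanan2017}. When the task has a symmetry, the members are often trained on data augmented by the symmetry group. A single member then becomes only approximately equivariant. \citet[Theorem~5.3]{gerken2024} discovered that the average does much better. At infinite width it is exactly equivariant, however far the input lies from the data and however short the training.

The point of this paper is that their theorem can be read off from \emph{untrained} networks. Known proofs follow two routes. The original one tracks the group action through the layer recursions of two kernels, through inverses and power series of Gram matrices, and through the formulas for the mean and covariance. The proof of \citet{nordenfors2024}, the simplest we know of, lets the group act on the weights and tracks this action through the loss, its gradient and the nonlinear training dynamics. We keep only its starting point, namely that a randomly initialized layer is equivariant in law.

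Two identities do the rest. First, for independent initializations $w$ and $v$, the curve $\varepsilon\mapsto f_{w+\varepsilon v}$ consists of untrained networks and inherits their symmetry. The covariances of its position and velocity give the two kernels that determine the infinite-width ensemble. Second, once test inputs are counted as training inputs of multiplicity zero, the trained network is given by one matrix exponential whose ingredients are all symmetric.

Both identities are known in other contexts, as we explain in Section~\ref{sec:related}. To our knowledge, what is new is their use to replace the remainder of either proof. The weight-space route also covers settings that we do not treat, such as stochastic training.

We make two contributions:
\begin{itemize}
\item We prove the full theorem, for the whole output distribution and all layer types of the original paper, in three short steps (Theorem~\ref{th:main}).
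\item We show by example that a condition on convolutional filters, used tacitly in the original proof, cannot be omitted. We also recover the known result for gradient descent at finite width from the same second initialization (Section~\ref{sec:limits}).
\end{itemize}

\section{Related Works}\label{sec:related}

\paragraph{Ensembles and augmentation.}
\citet{nordenfors2024} extended the theorem of \citet{gerken2024} to finite width, compact groups and stochastic gradient descent. Group actions on the weights also underlie the results of \citet{maass2024} in the mean-field limit, of \citet{huang2026} for a diffusion model of training, and of \citet{dong2026} for Bayesian networks.

\paragraph{Symmetry of the initialization.}
The use of rotation-invariant initializations to derive symmetries of a learning algorithm goes back at least to \citet{ng2004}; see also \citet{brugiapaglia2020} and \citet{li2021}. \citet{maiti2021} deduce symmetries of the distribution of a network from those of its parameters, and discuss the tangent kernel as well. Conjugation of layers, including convolutions, is developed by \citet{nordenfors2023}. Our Lemma~\ref{lem:layers} is taken from this line of work and is proved here for completeness.

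\paragraph{Neural tangent kernel.}
The neural tangent kernel (NTK) description of training is due to \citet{jacot2018} and \citet{lee2019}. The kernels of convolutional and graph networks were computed by \citet{arora2019} and \citet{du2019}. \citet{he2020} differentiate a network along an independent initialization to build ensembles whose prior covariance is the NTK, and \citet{baydin2022} estimate gradients from random directional derivatives. This is the device behind \eqref{eq:moments} and \eqref{eq:step}. Formula \eqref{eq:exp} is a finite-matrix form of the function-space solution of \citet{jacot2018}.

\section{Deep Ensembles at Infinite Width}

This section defines the object that the theorem is about.

\paragraph{Kernels.}
Let $f_w\colon X\to Y$ be a network in the NTK parametrization, initialized with $w\sim\mathcal N(0,\I)$, and let $J_w(x)=\partial f_w(x)/\partial w$. Its Gaussian process kernel and its NTK are
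\begin{equation}\label{eq:kernels}
\K(x,x')=\lim\E\big[f_w(x)f_w(x')^\top\big],\qquad
\Theta(x,x')=\lim\E\big[J_w(x)J_w(x')^\top\big],
\end{equation}
where the limit sends the hidden widths to infinity. The definition presupposes that $f_w(x)$ is differentiable at almost every $w$ and that the expectations and limits exist. Our proof of the theorem needs no further regularity.

\paragraph{Ensemble.}
A large-width ensemble member, trained on samples $(x_i,y_i)$ with the squared loss and learning rate $\eta$, is the random function $f_t$ given by
\begin{equation}\label{eq:flow}
f_0\sim\mathcal{GP}(0,\K),\qquad
\partial_tf_t(x)=-\eta\sum_i\Theta(x,x_i)\big(f_t(x_i)-y_i\big).
\end{equation}
This is also the starting point of \citet[Appendix~A]{gerken2024}, whose formulas for the mean and covariance come from solving \eqref{eq:flow}. The deep ensemble is the mean $\bar f_t=\E f_t$. We write $\Sigma_t$ for the covariance function of $f_t$.

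\section{Group Actions and Data Augmentation}

This section fixes our notation for the action of a finite group $G$.

\paragraph{Representations.}
An input, output or hidden feature $z$ assigns a vector of channels $z^a$ to each site $a$ of a finite set. The group acts by
\begin{equation}\label{eq:action}
(gz)^a=\tau(g)\,z^{g^{-1}a},
\end{equation}
where $\tau$ is an orthogonal representation, so that the whole action is orthogonal. On $X$ and $Y$ these actions are the given representations $\rho_X$ and $\rho_Y$, with channel parts $\tau_X$ and $\tau_Y$.

For images, the sites form a $G$-stable grid in $\R^d$ or a torus, on which $G$ acts linearly. For graphs, the sites are nodes and $G$ fixes each of them. The graph may be part of the input, in which case features and outputs live on the graph of that input. A feature without spatial axes has one site. Axes that the network treats as channels, as an MLP does with pixels, are absorbed into $\tau$.

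\paragraph{Equivariance.}
The \emph{conjugate} of a map $h$ between feature spaces is $h^g=g^{-1}\circ h\circ g$. Clearly
\begin{equation}\label{eq:rules}
(h\circ k)^g=h^g\circ k^g,\qquad (h+\varepsilon k)^g=h^g+\varepsilon k^g .
\end{equation}
The map $h$ is equivariant if $h^g=h$ for all $g$. A random map is \emph{equivariant in law} if $h^g$ and $h$ have the same finite-dimensional distributions for all $g$.

\paragraph{Data Augmentation.}
A finite training set is fully augmented if, for each $g$, the map $(x,y)\mapsto(gx,gy)$ permutes its samples. Repeated samples are allowed.

\section{Emergent Equivariance from Untrained Networks}\label{sec:main}

In this section, we carry the symmetry from the layers to the kernels and then to the trained ensemble.

\paragraph{Assumptions.}
The training set is fully augmented. The network is a composition of trainable and fixed layers. Each trainable layer has its own parameters $W_s,b$ and the form
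\begin{equation}\label{eq:layer}
(Mz)^a=\alpha\sum_{s\in F}W_s\,z^{a+s}+\beta b ,
\end{equation}
where $\alpha,\beta$ are normalization constants and $z$ is zero off its grid. This is a convolution with filter support $F$, and we assume $gF=F$ for all $g$. Fully connected layers, on any set of sites, are the case $F=\{0\}$.

The fixed layers are pointwise nonlinearities, flattening, and aggregation, which sums over graph neighborhoods or over all sites. Nonlinearities come after the first trainable layer, and only aggregations come after the last.

This is the setting of \citet{gerken2024}. Their kernel recursions and centered Gaussian output presuppose this ordering of the layers. Their proof uses $gF=F$ when it relabels the sum over a filter, and the theorem fails without it (Section~\ref{sec:limits}).

\paragraph{Step 1:}
Consider an MLP layer $z\mapsto Wz$, with representations $\tau$ on its input and $\tau'$ on its output. Conjugation replaces $W$ by $\tau'(g)^{-1}W\tau(g)$, which is again a standard Gaussian matrix. In a convolution it also permutes the filter entries, with the same result.

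\begin{lemma}[Symmetry of layers]\label{lem:layers}
There are actions \eqref{eq:action} on the hidden features for which every fixed layer is equivariant and every trainable layer is equivariant in law at initialization.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\paragraph{Step 2:}
Fix $g\in G$ and a finite $G$-stable set $S\subset X$ containing the training inputs. Identify each function with the vector of its values on $S$. Then $\K$ and $\Theta$ are matrices, and so is the conjugation
\[
Rf=f^g,\qquad\text{that is,}\qquad (Rf)(x)=g^{-1}f(gx).
\]
The matrix $R$ is orthogonal, since $g$ permutes $S$ and acts orthogonally on outputs.

At finite width, draw two independent initializations $w,v$ and consider the curve $\gamma(\varepsilon)=f_{w+\varepsilon v}$. Its position at zero is $f_w$, and its velocity there is almost surely $J_wv$. Since $\E[vv^\top]=\I$, definition \eqref{eq:kernels} reads
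\begin{equation}\label{eq:moments}
\K=\lim\E\big[\gamma(0)\gamma(0)^\top\big],\qquad
\Theta=\lim\E\big[\gamma'(0)\gamma'(0)^\top\big].
\end{equation}

\begin{lemma}[Symmetry of kernels]\label{lem:kernels}
$R\K R^\top=\K$ and $R\Theta R^\top=\Theta$.
\end{lemma}

\begin{proof}
Let $M_l$ and $N_l$ be the trainable layers of $f_w$ and $f_v$. As \eqref{eq:layer} is linear in the parameters, $\gamma(\varepsilon)$ has trainable layers $M_l+\varepsilon N_l$. By \eqref{eq:rules} and Lemma~\ref{lem:layers}, $R\gamma(\varepsilon)$ is the same network with $M_l^g+\varepsilon N_l^g$ in their place. The maps $M_l,N_l$ are independent, and conjugation preserves the law of each. Hence the curves $R\gamma$ and $\gamma$ have the same law, and so do their positions and their velocities at zero. Now apply \eqref{eq:moments}.
\end{proof}

\paragraph{Step 3:}
For $x\in S$, let $n(x)$ be the number of training samples with input $x$ and let $\bar y(x)$ be their average label. Put $\bar y(x)=0$ if $n(x)=0$. Let $D$ be the diagonal matrix $(Df)(x)=n(x)f(x)$. On $S$, equation \eqref{eq:flow} says $\partial_tf_t=-\eta\,\Theta D(f_t-\bar y)$. Therefore
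\begin{equation}\label{eq:exp}
f_t=\bar y+e^{-\eta t\,\Theta D}(f_0-\bar y),
\end{equation}
at training and test inputs alike.

\begin{theorem}[Emergent equivariance; \citealp{gerken2024}]\label{th:main}
Under the assumptions above, the large-width ensemble member $f_t\colon X\to Y$ is equivariant in law for every $t\ge0$. In particular, for all $g\in G$ and $x,x'\in X$,
\begin{align*}
\bar f_t(\rho_X(g)x)&=\rho_Y(g)\,\bar f_t(x),\\
\Sigma_t(\rho_X(g)x,\rho_X(g)x')&=\rho_Y(g)\,\Sigma_t(x,x')\,\rho_Y(g)^\top .
\end{align*}
\end{theorem}

\begin{proof}
Augmentation gives $n(gx)=n(x)$ and $\bar y(gx)=g\bar y(x)$, that is, $RD=DR$ and $R\bar y=\bar y$. By Lemma~\ref{lem:kernels}, $R$ commutes with $\Theta$ and preserves the law $\mathcal N(0,\K)$ of $f_0$. So, by \eqref{eq:exp},
\[
Rf_t=\bar y+e^{-\eta t\,\Theta D}(Rf_0-\bar y)
\]
has the same law as $f_t$. Since $G$ is finite, $S$ can be chosen to contain any finite set of inputs, which proves equivariance in law. Taking means and covariances gives the two formulas.
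\end{proof}

The Gram matrix was never inverted, so it may be singular, as happens when augmentation repeats an input. For discrete time steps, replace the exponential by $(\I-\eta\Theta D)^t$.

\paragraph{Comparison.}
Relative to the original proof, Steps 1 and 2 replace the induction over two kernel recursions for each layer type. Step~3 replaces the lemmas on powers, inverses and analytic functions of Gram matrices, together with the separate calculations of the mean and covariance.

The weight-space proof is a closer competitor. After the calculation in Lemma~\ref{lem:layers}, which we share, it assembles an orthogonal action on the weights, shows that the loss is invariant, derives the transformation rule of the gradient, and concludes from uniqueness of solutions that the nonlinear flow commutes with the action. To reach \eqref{eq:flow}, it must then take the limit of the trained networks. Here the identities \eqref{eq:moments} and \eqref{eq:exp} replace these five steps. The last two of them carry the analytic burden. For ReLU networks, for instance, the gradient is discontinuous, so uniqueness needs a separate argument or a detour through discrete steps. Our proof solves only a linear equation with constant coefficients, and its only width limit is the one that defines the kernels.

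\section{Limitations: Scope of the Argument}\label{sec:limits}

We discuss i) filters that break the symmetry, ii) other kinds of augmentation, and iii) networks of finite width.

\paragraph{Asymmetric Filters.}
The role of the condition $gF=F$ was pointed out by \citet{nordenfors2024}. To see that it is needed even at infinite width, let $G=\mathbb Z_2$ act on the sites $\mathbb Z_3$ by $a\mapsto-a$, with one input channel, one output channel and trivial $\tau_X,\tau_Y$. Take a convolution with $F=\{0,1\}$, a ReLU and a sitewise fully connected layer, without biases. The indicator $x$ of site $0$ is fixed by $G$. On this input, the output at site $1$ is zero, while the output at site $-1$ has a positive variance that does not depend on the width. Thus $f_0$ is not equivariant in law.

\paragraph{Continuous Groups and Random Augmentations.}
Like the original theorem, Step~3 requires a fixed finite training set that the group permutes. For augmentations drawn afresh from a compact group at each step, see \citet{nordenfors2024}.

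\paragraph{Finite Width.}
Formula \eqref{eq:exp} is special to infinite width. A gradient step, however, can also be written in terms of a second initialization. This recovers the following known result, which we prove in Appendix~\ref{app:proofs} and which is not needed for Theorem~\ref{th:main}.

\begin{lemma}[Finite width; cf.\ \citealp{nordenfors2024}]\label{lem:finite}
Under the assumptions of Section~\ref{sec:main}, a network of any width with differentiable nonlinearities is equivariant in law after any number of steps of full-batch gradient descent.
\end{lemma}

\section{Conclusions}

Besides the data, an infinitely wide ensemble depends only on two kernels, and both are second moments of one curve of untrained networks. Every symmetry shared by the random layers and the data is therefore a symmetry of the trained ensemble.

The argument also shows what must be checked for further layer types, provided the limits \eqref{eq:kernels} exist. A fixed layer should be equivariant, and a trainable one should be linear in its parameters and equivariant in law. Their kernels need not be computed.

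\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
On the output of each trainable layer take $\tau=\I$, except for the last, where we take $\tau=\tau_Y$. Nonlinearities and aggregations keep the $\tau$ of their input. Flattening only renames sites as channels, so we let it keep the whole action, which makes it equivariant. A nonlinearity is equivariant because it lies between the first and last trainable layers, where $g$ merely permutes coordinates. An aggregation is equivariant because $\tau(g)$ is linear and $g$ preserves each set of sites that is summed over.

For a trainable layer \eqref{eq:layer}, let $\tau,\tau'$ be the channel matrices of $g$ on its input and output. Using $g^{-1}(ga+s)=a+g^{-1}s$ and $gF=F$, we find
\[
(M^gz)^a=\tau'^{-1}\big(M(gz)\big)^{ga}
=\alpha\sum_{s\in F}\big(\tau'^{-1}W_{gs}\,\tau\big)z^{a+s}+\beta\,\tau'^{-1}b .
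\]
This is \eqref{eq:layer} with parameters $\tau'^{-1}W_{gs}\tau$ and $\tau'^{-1}b$. Since $\tau$ and $\tau'$ are orthogonal, their entries are again independent standard Gaussians.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Let $M$ now denote the tuple of all trainable layers, $f_M$ the network and $\ell(M)=\frac12\sum_i\|f_M(x_i)-y_i\|^2$ its loss. By \eqref{eq:rules} we have $f_{M^g}=(f_M)^g$, so orthogonality and augmentation give $\ell(M^g)=\ell(M)$.

For $v\sim\mathcal N(0,\I)$, any differentiable function $\phi$ satisfies $\nabla\phi(w)=\E_v[v\,\partial_\varepsilon\phi(w+\varepsilon v)|_{\varepsilon=0}]$. Since $M$ is linear in $w$, a gradient step therefore sends $M$ to
\begin{equation}\label{eq:step}
\Phi(M)=M-\eta\,\E_N\big[N\,\partial_\varepsilon\ell(M+\varepsilon N)|_{\varepsilon=0}\big],
\end{equation}
where $N$ is a freshly initialized tuple. In $\Phi(M^g)$ we may replace $N$ by $N^g$, which has the same law by Lemma~\ref{lem:layers}. This gives $\Phi(M^g)=\Phi(M)^g$. For a randomly initialized $M$, it follows that $\Phi^t(M)^g=\Phi^t(M^g)$ has the same law as $\Phi^t(M)$, and the same holds for the corresponding networks.
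\end{proof}

\end{document}
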